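# The Price of an Unknown Link in Batched Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized linear bandits can be learned with very little adaptivity. When the decision set is fixed and the link function is known, two batches of feedback give regret of order $T^{2/3}$ and $O(\log\log T)$ batches give order $\sqrt T$, up to factors polynomial in the dimension $d$ and $\log T$. In applications, however, the link is rarely known. We study batched learning with general decision sets, on a grid fixed in advance, when the link is only known to be bounded and increasing, with slopes between two positive constants.

We first show that both guarantees then fail. For every constant number of batches and every $\delta>0$, there is a fixed decision set in dimension $\mathsf{Polylog}(T)$ on which every algorithm has worst-case regret at least $T^{1-\delta}$. In dimension $e^{\sqrt{\log T}}$, regret $\mathsf{Poly}(d,\log T)\sqrt T$ requires $\Omega((\log\log T)^2/\log\log\log T)$ batches.

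We then show that, with adversarial contexts, an unknown link costs at most logarithmic factors. For $d^2\le T$, the minimax regret with $M$ batches is $\tilde\Theta(d\sqrt T+\sqrt{\min(d,M)}\,T/M)$, even if every individual has a different, adversarially chosen link. This upper bound follows from a Bayesian analysis of batched Thompson sampling and minimax duality, and does not provide an efficient algorithm.

## 1 Introduction

Personalized decision making requires a model of how an individual's outcome depends on the decision taken. Generalized linear contextual bandits (GLCB) supply such a model in two parts (Filippi et al., 2010; Li et al., 2017). A linear index ranks the available decisions, and an increasing link function converts the index into an expected outcome. The best decision depends only on the ranking. The link is a nuisance, usually chosen for convenience, and there is little reason for all patients or customers to share it.

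In clinical trials and marketing campaigns, outcomes also arrive in a small number of batches. Existing results on this constraint fall into two groups. When the population is stable, very few batches are needed: $O(\log\log T)$ suffice for multi-armed bandits (Perchet et al., 2016; Gao et al., 2019), and for linear and generalized linear bandits with stochastic contexts (Han et al., 2020; Ruan et al., 2021; Sawarni et al., 2024). When contexts are adversarial and the batches are fixed in advance, polynomially many are needed. For GLCB with general decision sets, Ren et al. (2022) proved an upper bound of $\tilde O(d\sqrt T+dT/M)$ and a lower bound of order $d\sqrt T+\sqrt{\min(d,M)}\,T/M$, and asked whether the gap can be closed. Similar gaps appear in Han et al. (2020) and Chan et al. (2021).

These algorithms for generalized linear models all use the link to estimate the parameter. A recent literature on single-index bandits removes this requirement, at the cost of other assumptions. Kang et al. (2026) take features drawn independently from a known density. They obtain $T^{2/3}$ regret by exploring once and committing, obtain $\sqrt T$ regret with geometrically growing epochs, and leave adversarial features open. Dey et al. (2026) treat non-monotone links, and Arya and Song (2025) study batches with finitely many arms and stochastic covariates. Closest to our upper bound, Lattimore (2021) obtains $\tilde O(d\sqrt T)$ regret for convex ridge losses whose link changes over time, on a fixed convex set with immediate feedback. Bakhtiari et al. (2025) analyze Thompson sampling for monotone convex ridge losses.

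This leaves a basic question for anyone who plans a batched experiment: how many batches does it cost not to know the link? We show that, with general decision sets, the answer differs sharply between the two groups above.

### 1.1 Our Contributions

Our first contribution is a lower bound (Theorem 3.1). It concerns the most benign environment: no contexts, one fixed decision set, and one fixed link with slopes in $[1/2,1]$. If the link is unknown, no algorithm with a constant number of batches has regret $\mathsf{Poly}(d)\,T^{1-\delta}$ on all decision sets, for any $\delta>0$. Nor do $O(\log\log T)$ batches suffice for regret $\mathsf{Poly}(d,\log T)\sqrt T$. Both targets are attainable when the link is known.

The proof builds a decision set on which the link hides all but the next layer of the parameter. Revealing one layer per round is a familiar strategy in parallel optimization (Nemirovski, 1994; Balkanski and Singer, 2018). The difficulty here is to implement it with a single linear index in low dimension and a link that is close to linear.

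Our second contribution is an upper bound for adversarial contexts (Theorem 4.1). If every individual has an unknown link with slopes in $[\kappa,1]$, then regret

$$\tilde O\Big(\kappa^{-2}\big(d\sqrt T+\sqrt{\min(d,M)}\;T/M\big)\Big)$$

is achievable. For constant $\kappa$ this matches the lower bound of Ren et al. (2022), which holds for the identity link. It therefore closes their gap, up to logarithmic factors, in a much larger model.

The analysis uses the information ratio of Russo and Van Roy (2016) and minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). We borrow the use of level sets from Lattimore (2021) and the use of a coarsened learning target from Dong and Van Roy (2018). The cost of batching is charged to the movement of the posterior, in the spirit of chasing nested convex bodies (Bubeck et al., 2020). With an unknown link we track the posterior covariance as well as the mean, and we control its movement through its von Neumann entropy.

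## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|v\|_S^2=v^\top Sv$. For a random variable $X$, $\|X\|_{L_2}=(\mathbf EX^2)^{1/2}$. Entropy and mutual information are $H$ and $I(\cdot\,;\cdot)$. Logarithms are natural unless a base is shown.

### 2.2 Generalized Linear Contextual Bandits with Unknown Links

For $\kappa\in(0,1]$, let $\mathcal M_\kappa$ be the convex set of functions $\mu:[-1,1]\to[-1,1]$ such that

$$\kappa(z-z')\le\mu(z)-\mu(z')\le z-z'\qquad\text{for all }z\ge z'.$$

The decision maker knows an arbitrary action set $\mathcal A$ and a feature map $\phi$ with values in the unit ball of $\mathbf R^d$. At time $t\in[T]$, she observes a context $x_t$ and selects $a_t\in\mathcal A$. The reward is

$$r_t=\mu_t(\langle\phi(x_t,a_t),\theta^\star\rangle)+\xi_t .$$

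Here $\|\theta^\star\|\le1$, the link $\mu_t\in\mathcal M_\kappa$ is never observed, and $\xi_t$ is centered and 1-sub-Gaussian given the past, $x_t$, $\mu_t$ and $a_t$.

An *environment* consists of $\theta^\star$, the noise distributions, and a possibly randomized rule that selects $(x_t,\mu_t)$ from everything that happened before time $t$. Throughout, $T\ge2$ and $d^2\le T$. The model contains the following special cases.

1. **GLCB with a known link** (Ren et al., 2022). Take $\mu_t=\mu$, after centering and rescaling. We require neither convexity nor differentiability.
2. **Monotone single-index bandits** (Kang et al., 2026), with slopes bounded away from zero. Take $\mu_t=\mu$ unknown.
3. **Semiparametric bandits** (Krishnamurthy et al., 2018). Take $\mu_t(z)=(z+b_t)/2$ with arbitrary baselines $b_t\in[-1,1]$.

If there are no contexts, we identify actions with their features and call the set $\mathcal D$ of features a *fixed decision set*.

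### 2.3 Batched Learning

An algorithm **Alg** with $M\le T$ batches consists of a grid $0=t_0<t_1<\dots<t_M=T$, fixed in advance, and a possibly randomized policy. At a time $t\in(t_{m-1},t_m]$, the policy may use $x_1,\dots,x_t$, its own past actions, and $r_1,\dots,r_{t_{m-1}}$. We set $t_m=T$ for $m>M$.

**Definition 2.1.** *The regret of **Alg** is*

$$R_T(\mathbf{Alg})=\sum_{t=1}^T\Big(\sup_{a\in\mathcal A}\mu_t(\langle\phi(x_t,a),\theta^\star\rangle)-\mu_t(\langle\phi(x_t,a_t),\theta^\star\rangle)\Big).$$

## 3 A Regret Lower Bound

In this section the decision set $\mathcal D$ is fixed, the noise is standard normal, and all individuals share one link. Let $\mathfrak R(\mathbf{Alg},\mathcal D)$ be the supremum of $\mathbf E[R_T(\mathbf{Alg})]$ over $\|\theta^\star\|\le1$ and $\mu\in\mathcal M_{1/2}$. The algorithm, including its grid, may depend on $\mathcal D$.

**Theorem 3.1.**

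*(a) For every $M\ge1$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. For all sufficiently large $T$, there is a finite decision set $\mathcal D$ in dimension $d\le(\log T)^C$ such that every algorithm with $M$ batches has $\mathfrak R(\mathbf{Alg},\mathcal D)\ge T^{1-\delta}$.*

*(b) For every $C>0$ and all sufficiently large $T$, there is a finite decision set $\mathcal D$ in dimension $d=\lceil e^{\sqrt{\log T}}\rceil$ such that every algorithm with $\mathfrak R(\mathbf{Alg},\mathcal D)\le(d\log T)^C\sqrt T$ uses*

$$M\ge\frac{(\log\log T)^2}{30\log\log\log T}\quad\text{batches.}$$

**Remark 3.1.** *If $\mu\in\mathcal M_{1/2}$ is known, the usual elimination argument gives much smaller regret on every finite $\mathcal D$. In a batch of length $n$, play the elements of a barycentric spanner of the surviving actions equally often (Awerbuch and Kleinberg, 2008). Inverting $\mu$ and interpolating estimates every surviving index to within $O(d^{3/2}\sqrt{\log T/n})$, with high probability. Take $n_1=\lceil R\rceil$ and $n_m=\lceil R\sqrt{n_{m-1}}\rceil$, where $R=T^{1/(2-2^{1-M})}$. The regret is then $O(Md^{3/2}R\sqrt{\log T})$. Here $R=T^{2/3}$ for $M=2$, and $R=O(\sqrt T)$ once $M\ge\log_2\log_2T$.*

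Both parts of the theorem follow from the next proposition. It says that $J$ consecutive batches can be made to yield little progress. Put $s=\lceil2\log_2T\rceil+1$.

**Proposition 3.2.** *Let $J\ge1$, $\delta\in(0,1]$ and $d\ge s^{1+(19J/\delta)^J}$. There is a finite decision set $\mathcal D\subset\mathbf R^d$ with the following property. For every algorithm, every $m\ge0$, and every power of two $K$ satisfying*

$$4(32s^2)^J\le K^{\delta/2}\qquad\text{and}\qquad K\le T/\max(t_m,d),\tag{3.1}$$

*we have $\mathfrak R(\mathbf{Alg},\mathcal D)\ge t_{m+J}\,K^{1/2-\delta}/\sqrt T$.*

We construct one set $\mathcal D_K$ for each of the at most $s$ powers of two $K\le T$. We place these sets in disjoint blocks of coordinates and let $\mathcal D$ be their union. Now fix $K$ satisfying (3.1).

**The decision set.** Let $g=\lceil16J/\delta\rceil+1$, so that $g+1\le19J/\delta$. Define $n_j=s^{(g+1)^{J-j}}$ for $0\le j\le J$, and

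$$q_j=n_j^g,\qquad h_j=\Big\lfloor\frac{2\log K}{(g-1)\log n_j}\Big\rfloor\quad(j\in[J]),\qquad Q=\lceil K^{8/(g-1)}\rceil,\qquad b=16s^2Q .$$

Then $n_j=s\,q_{j+1}\cdots q_J$ and $h_j<s$. Since $Q\le2K^{\delta/(2J)}$, condition (3.1) gives

$$b^J\le K^\delta/4.\tag{3.2}$$

A *word* is an element of $[q_1]\times\dots\times[q_J]$. A *list* $a=(a^1,\dots,a^s)$ consists of $s$ words. The $n_0$ coordinates of the block are indexed by pairs $(i,w)$, where $i\in[s]$ and $w$ is a word. The feature of a list is the unit vector $s^{-1/2}\sum_ie_{(i,a^i)}$. A *level-$j$ tail* is a pair $(i,w_{j+1:J})$, and there are $n_j$ of them. We give each tail an integer tag.

**Lemma 3.3.** *For each $j\in[J]$ there are integer tags $c_j(\cdot)\in[sQ,(s+1)Q)$ on the level-$j$ tails such that the total tag of any set of at most $s$ tails determines the size of the set. If this size is at most $h_j$, the total determines the set itself.*

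The parameter will encode a secret list $y$. For a list $a$, define

$$S_j(a,y)=\{i:a^i_{1:j}=y^i_{1:j}\},\qquad D_j(a,y)=\sum_{i\in S_j(a,y)}c_j(i,a^i_{j+1:J}),\qquad z_j(a,y)=\sum_{l\le j}b^{-l}D_l(a,y),$$

and write $z=z_J$. Thus $D_j$ is the $j$-th digit of $z$ in base $b$. Because $0\le D_j<b/8$,

$$0\le z-z_j\le b^{-j}/7\qquad(0\le j\le J).\tag{3.3}$$

Let $\epsilon=\sqrt{K/T}$, and define a parameter supported on the block by

$$\theta_y(i,w)=\epsilon\sqrt s\sum_{j=1}^Jb^{-j}\,\mathbf 1\{w_{1:j}=y^i_{1:j}\}\,c_j(i,w_{j+1:J}).$$

The index of $a$ under $\theta_y$ is $\epsilon z(a,y)$. Each entry of $\theta_y$ is at most $\epsilon\sqrt s\cdot2(s+1)Q/b\le\epsilon$, so $\|\theta_y\|\le\epsilon\sqrt d\le1$. Actions in the other blocks have index zero, and we treat them as lists for which every $S_j$ is empty.

The vector $(D_j(a,a))_{j\le J}$ takes at most $b^J$ values. Let $\mathcal D_K$ be the largest class of lists on which it is constant. This class contains at least a $b^{-J}$ fraction of all lists. If $a,y\in\mathcal D_K$, then $D_j(a,y)\le D_j(a,a)=D_j(y,y)$, and the inequality is strict at $j=J$ when $a\ne y$. Actions in other blocks have $z=0$. Hence

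$$z(y,y)-z(a,y)\ge b^{-J}\qquad\text{for all }y\in\mathcal D_K\text{ and }a\in\mathcal D\setminus\{y\}.\tag{3.4}$$

**The link.** Let $j^*(a,y)$ be the first level $j$ with $|S_j(a,y)|\le h_j$, and let $j^*=J$ if there is none. At such a level, the digit $D_j$ identifies every word that contributes to the later digits. No other action can have a nearby index without having exactly the same index, so the link can erase the later digits.

**Lemma 3.4.** *For every list $y$ there is a link $\mu_y\in\mathcal M_{5/7}$ such that $\mu_y(\epsilon z(a,y))=\frac67\,\epsilon\,z_{j^*(a,y)}(a,y)$ for every list $a$.*

Both lemmas are proved in the supplementary material.

**Proof of Proposition 3.2.** We compare the true process under $(\theta_y,\mu_y)$ with an *ideal* process, up to time $t_{m+J}$. In the ideal process, rewards have mean zero in the first $m$ batches. In batch $m+j$, for $j\in[J]$, the mean reward of $a$ is $\frac67\epsilon\,z_{\min(j^*,j)}(a,y)$.

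This last quantity depends only on $a$ and the first $j$ letters of the words of $y$. It equals the true mean whenever $|S_j(a,y)|\le h_j$. In every batch, the two means differ by at most $\epsilon/7$.

First let $y$ be uniform over all lists. In the ideal process, an action $a_t$ in batch $m+j$ is independent of the $j$-th letters of $y$. Therefore

$$\mathbb P\big(|S_j(a_t,y)|>h_j\big)\le(s/q_j)^{h_j+1}\le n_j^{-(g-1)(h_j+1)}\le K^{-2}.\tag{3.5}$$

The same bound holds with $j=1$ for actions in the first $m$ batches. Since $h_j<s$, it follows that $\mathbb P(a_t=y)\le K^{-2}$ for every $t\le t_{m+J}$.

Now let $y$ be uniform on $\mathcal D_K$. Probabilities increase by at most a factor $b^J$, so by (3.2) all these events have ideal probability at most $1/(4K)$. By the chain rule, the joint laws of $y$ and the history satisfy

$$D_{\rm KL}(\text{ideal}\,\|\,\text{true})\le\frac12\cdot\frac{\epsilon^2}{49}\Big(t_m+\frac T{4K}\Big)\le\frac18 .$$

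Pinsker's inequality then gives $\mathbb P(a_t=y)\le\frac14+\frac14$ in the true process. By (3.4), each round with $a_t\ne y$ has regret at least $\frac57\epsilon b^{-J}$. The average regret over $y$ is thus at least

$$\tfrac5{14}\,\epsilon\,b^{-J}t_{m+J}\ge t_{m+J}K^{1/2-\delta}/\sqrt T.\qquad\square$$

**Proof of Theorem 3.1(a).** Apply the proposition with $J=M$, $m=0$, the exponent $\delta/2$, and $d=\lceil s^{1+(38M/\delta)^M}\rceil$. Let $K$ be the largest power of two not exceeding $T/d$. For large $T$, condition (3.1) holds and the regret is at least $T^{1-\delta/2}/\sqrt{2d}\ge T^{1-\delta}$. $\square$

**Proof of Theorem 3.1(b).** Take $\delta=1/4$ and $J=\lfloor\log\log T/(4\log\log\log T)\rfloor$. For large $T$ we have $(76J)^J\le(\log T)^{1/4}$, so $d$ is large enough for the proposition. Put $P=(d\log T)^C$ and $K_m=T/\max(t_m,d)$.

Suppose that $\log K_m\ge(\log T)^{2/3}$, and let $K\in(K_m/2,K_m]$ be a power of two. Condition (3.1) holds because $J\log s=O((\log\log T)^2)$. The assumed regret bound then gives $T/t_{m+J}\ge K_m^{1/4}/(2P)$. As $\log P=O(\sqrt{\log T})$ and $T/d\ge K_m$, we conclude that

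$$K_{m+J}\ge K_m^{1/8}.$$

Since $\log K_0\ge\frac12\log T$, this step can be repeated $i=\lfloor(\log\log T)/7\rfloor$ times. Hence $K_{iJ}>1$, which means that $t_{iJ}<T$ and $M>iJ$. For large $T$, this is the claimed bound. $\square$

**Remark 3.2.** *Part (a) remains true if the length of each batch is chosen from the feedback available at its start. In the ideal process with $m=0$, the event that $t$ lies in batch $j$, together with the action then played, is independent of the $j$-th letters of $y$. Thus (3.5) holds conditionally on the batch containing $t$, and the rest of the proof is unchanged.*

## 4 Batched Thompson Sampling for GLCB

We now return to arbitrary contexts and individual links. The algorithm never estimates a link, and it works with rounded data.

Put $\varepsilon=1/T$ and $\beta=1+\sqrt{2\log(2T)}$. Fix an $\varepsilon$-net $\mathcal N$ inside the unit ball with $|\mathcal N|\le(3T)^d$. Let $[u]\in\mathcal N$ denote a fixed point within distance $\varepsilon$ of $u$. The learning target is $\theta=[\theta^\star]$.

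---

**Algorithm 1** Batched Thompson Sampling for GLCB (BTS-GLCB)

**Input:** a finitely supported prior over environments.
**Grid choice:** $t_m=\lfloor mT/M\rfloor$.
**For** $m=1,\dots,M$:

- **For** $t=t_{m-1}+1,\dots,t_m$:
  - Form the rounded decision set $\mathcal D_t=\{[\phi(x_t,a)]:a\in\mathcal A\}$.
  - Draw $\theta'$ from the posterior of $\theta$ given $\mathcal G_t=\sigma(\mathcal D_{1:t},\,u_{1:t-1},\,\tilde r_{1:t_{m-1}})$.
  - Let $u_t$ maximize $\langle u,\theta'\rangle$ over $\mathcal D_t$, and play an action with $[\phi(x_t,a_t)]=u_t$. Both choices follow fixed rules.
- Receive the rewards of batch $m$. Clip each $r_t$ to $[-\beta,\beta]$ and round it randomly, without bias, to $\tilde r_t\in\{-\beta,\beta\}$.

---

**Remark 4.1.** *The worst-case guarantee below is attained by an optimal mixed strategy in a game with finitely many pure strategies. Algorithm 1 serves to bound the value of that game. We make no claim that either strategy can be computed efficiently.*

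### 4.1 Main Upper Bound for Expected Regret

**Theorem 4.1.** *There is a universal constant $C$ such that, for every finitely supported prior over environments with links in $\mathcal M_\kappa$, the Bayesian regret of BTS-GLCB is at most*

$$\frac C{\kappa^2}\Big(d\sqrt T\log^{3/2}T+\sqrt{\min(d,M)}\;\frac TM\log T\Big).\tag{4.1}$$

*Moreover, there is an algorithm on the same grid whose expected regret is at most (4.1) in every such environment.*

Theorem 3.1 of Ren et al. (2022) shows that, when $d^2\le T$, every algorithm has expected regret at least $c\max\{d\sqrt T,\sqrt{\min(d,M)}\,T/M\}$ for some feature map and context process with the identity link. Thus (4.1) is minimax optimal up to a factor $O(\kappa^{-2}\log^{3/2}T)$. For constant $\kappa$, the number of batches needed to reach regret $\tilde O(d\sqrt T)$ is $\min(\sqrt{T/d},\,T/d^2)$ up to logarithmic factors, whether or not the links are known.

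## 5 Regret Analysis

We first bound the regret of one round and then sum over the batches. The lemmas are proved in the supplementary material.

The starting point is an observation about ties. If two actions have the same expected index, then uncertainty about which is better must appear as uncertainty about their rewards, whatever the link.

**Lemma 5.1.** *Let $X$ and $F=wX$ be bounded random variables, where $w\in[\kappa,1]$ is random. Put $\bar x=\mathbf EX$ and $\sigma^2=\operatorname{Var}F$. Then*

$$\text{(i)}\quad\kappa\|X\|_{L_2}\le\sigma+|\bar x|,\qquad\qquad\text{(ii)}\quad\big\|(|X|-2|\bar x|/\kappa)_+\big\|_{L_2}\le2\sigma/\kappa .$$

Next we measure how much the decision maker misses by not seeing the pending rewards. Let $\theta\in\mathcal N$ have law $\nu$, mean $\bar\theta$ and covariance $\Sigma$. Let $Y$ be a finitely valued random variable, which will represent those rewards. A subscript $Y$ denotes conditioning on $Y$. Define

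$$v_Y^2=\|\bar\theta_Y-\bar\theta\|^2+\|\Sigma_Y^{1/2}-\Sigma^{1/2}\|_F^2,\qquad v^2=\mathbf Ev_Y^2,\qquad\mathcal E=\Big\{\|\bar\theta_Y-\bar\theta\|_{(\Sigma_Y+\varepsilon^2I)^{-1}}\le\kappa/2\Big\},$$

and the two potentials

$$\Phi(\nu)=2H(\nu)+8\kappa^{-2}\log\det(I+\Sigma/\varepsilon^2),\qquad\Psi(\nu)=\mathsf{Tr}(2\Sigma-\Sigma\log\Sigma).$$

**Lemma 5.2.** *We have $0\le\Phi\le C\kappa^{-2}d\log T$ and $0\le\Psi\le2+\log d$. Moreover,*

$$2I(\theta;Y)+\mathbb P(\mathcal E^c)\le\Phi(\nu)-\mathbf E\Phi(\nu_Y),\qquad v^2\le\Psi(\nu)-\mathbf E\Psi(\nu_Y).$$

Now let $\mathcal D$ be a finite subset of the unit ball. Let $A$ be a function of $\theta$ that maximizes $\langle a,\theta\rangle$ over $\mathcal D$, and let $p$ be its law. Let $f(a)=\mu_{\theta,Y}(\langle a,\theta\rangle)$, where $\mu_{\theta,Y}\in\mathcal M_\kappa$ depends arbitrarily on $(\theta,Y)$. Define

$$R=\mathbf E\langle A,\theta-\bar\theta\rangle,\qquad\mathcal I=\mathbf E\sum_ap(a)\operatorname{Var}(f(a)\mid Y),\qquad\eta=\min\{1,\Phi(\nu)-\mathbf E\Phi(\nu_Y)\}.$$

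Here $R$ is the regret, on the index scale, of an independent draw from $p$. The quantity $\mathcal I$ measures what that draw teaches an observer who has already seen $Y$.

**Lemma 5.3.** *With $\ell=1+\lceil\log_2(2/\varepsilon)\rceil$,*

$$R\le\frac{38}{\kappa^2}\sqrt{d\ell\,\mathcal I}+\frac{24\sqrt d\,\varepsilon}{\kappa^2}+\frac{4\eta}{\sqrt d}+\frac{12}\kappa\sqrt\eta\,v.\tag{5.1}$$

**Proof of Theorem 4.1.** Fix a prior and a time $t$ in batch $m$. Let $Y$ consist of the pending rounded rewards $\tilde r_{t_{m-1}+1:t-1}$, and put $\mathcal F_t=\mathcal G_t\vee\sigma(Y)$. We apply Lemma 5.3 conditionally on $\mathcal G_t$, with

$$\mathcal D=\mathcal D_t,\qquad\mu_{\theta,Y}=\mathbf E[\mu_t\mid\mathcal F_t,\theta].$$

This link belongs to $\mathcal M_\kappa$ by convexity. Denote the resulting quantities by $R_t,\mathcal I_t,\eta_t,v_t$.

Given $\mathcal G_t$, the choice $u_t$ has law $p$ and is independent of the environment, the past, and $(x_t,\mu_t)$. Rounding changes each index by at most $2\varepsilon$, and links are increasing and 1-Lipschitz. The expected regret at time $t$ is therefore at most $\mathbf ER_t+4\varepsilon$.

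*The information term.* Clipping changes the mean reward by at most

$$\int_{\beta-1}^\infty2e^{-u^2/2}\,du\le\varepsilon .$$

Hence $\mathbf E[\tilde r_t\mid\mathcal F_t,\theta,u_t]$ is within $3\varepsilon$ of $f(u_t)$. Pinsker's inequality gives

$$\sqrt{\mathbf E\mathcal I_t}\le\sqrt{2\beta^2I(\theta;\tilde r_t\mid\mathcal F_t,u_t)}+3\varepsilon .$$

By the chain rule, these mutual informations sum to at most $H(\theta)\le d\log(3T)$. By the Cauchy–Schwarz inequality, the first two terms of (5.1) and the rounding errors contribute $O(\kappa^{-2}d\sqrt T\log^{3/2}T)$ in total.

*The batch terms.* Let $\mathcal H_m$ be generated by all $(\mathcal D_\tau,u_\tau,\tilde r_\tau)$ with $\tau\le t_m$. Then

$$\mathcal H_{m-1}\subset\mathcal G_t\subset\mathcal F_t\subset\mathcal H_m .$$

By Lemma 5.2, both potentials of the posterior decrease in expectation under every refinement. Let $\varphi_m$ and $\psi_m$ be the expected decreases of $\Phi$ and $\Psi$ from $\mathcal H_{m-1}$ to $\mathcal H_m$. Then $\mathbf E\eta_t\le\min(1,\varphi_m)$ and $\mathbf Ev_t^2\le\psi_m$. The decreases telescope, so

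$$n^*:=\sum_m\min(1,\varphi_m)\le\min(M,\;C\kappa^{-2}d\log T),\qquad\sum_m\psi_m\le2+\log d .$$

Each batch has at most $2T/M$ rounds. By the Cauchy–Schwarz inequality, the last two terms of (5.1) contribute at most

$$\frac{2T}M\Big(\frac{4n^*}{\sqrt d}+\frac{12}\kappa\sqrt{n^*(2+\log d)}\Big)=O\Big(\kappa^{-2}\sqrt{\min(d,M)}\,\frac TM\log T\Big).$$

This proves the Bayesian bound.

*The worst case.* Consider the deterministic rules that choose $u_t\in\mathcal D_t$ from the rounded observations generating $\mathcal G_t$. There are finitely many of them, and BTS-GLCB is a mixture of such rules. Thus, for every finitely supported prior, some rule has Bayesian regret at most (4.1). By Lemma S.1, some mixture of rules has expected regret at most (4.1) in every environment. $\square$

## 6 Conclusion

For links with slopes between positive constants, the value of knowing the link depends on the population. With adversarial contexts it changes the minimax regret by at most logarithmic factors. With a fixed decision set it can make the difference between $T^{2/3}$ regret with two batches and nearly linear regret with any constant number of batches.

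We have not proved an upper bound matching Theorem 3.1(b), so the exact number of batches needed on a fixed decision set remains open. It would also be useful to determine the optimal dependence on $\kappa$ in (4.1), and to identify the decision sets on which it can be attained efficiently.

## References

Arya, S. and Song, H. (2025). Batched single-index global multi-armed bandits with covariates. *arXiv:2503.00565*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1).

Bakhtiari, A., Lattimore, T., and Szepesvári, C. (2025). Thompson sampling for bandit convex optimisation. In *Conference on Learning Theory*.

Balkanski, E. and Singer, Y. (2018). The adaptive complexity of maximizing a submodular function. In *Symposium on Theory of Computing*.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Conference on Learning Theory*.

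Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. (2020). Chasing nested convex bodies nearly optimally. In *Symposium on Discrete Algorithms*.

Chan, J., Pacchiano, A., Tripuraneni, N., Song, Y. S., Bartlett, P., and Jordan, M. I. (2021). Parallelizing contextual bandits. *arXiv:2105.10590*.

Dey, D., Bhore, S., and Ghosh, A. (2026). Optimal regret for single index bandits. *arXiv:2605.09454*.

Dong, S. and Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. In *Advances in Neural Information Processing Systems*.

Filippi, S., Cappé, O., Garivier, A., and Szepesvári, C. (2010). Parametric bandits: The generalized linear case. In *Advances in Neural Information Processing Systems*.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems*.

Han, Y., Zhou, Z., Zhou, Z., Blanchet, J., Glynn, P. W., and Ye, Y. (2020). Sequential batch learning in finite-action linear contextual bandits. *arXiv:2004.06321*.

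Kang, Y., Liu, M., Yi, B., Lyu, J., Zhang, Z., Zhou, D., and Li, Y. (2026). Single index bandits: Generalized linear contextual bandits with unknown reward functions. In *International Conference on Learning Representations*.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. In *International Conference on Machine Learning*.

Lattimore, T. (2021). Minimax regret for bandit convex optimisation of ridge functions. *arXiv:2106.00444*.

Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. In *Conference on Learning Theory*.

Li, L., Lu, Y., and Zhou, D. (2017). Provably optimal algorithms for generalized linear contextual bandits. In *International Conference on Machine Learning*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4).

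Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *The Annals of Statistics*, 44(2).

Ren, Z., Zhou, Z., and Kalagnanam, J. R. (2022). Batched learning in generalized linear contextual bandits with general decision sets. *IEEE Control Systems Letters*, 6.

Ruan, Y., Yang, J., and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. In *Symposium on Theory of Computing*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.

Sawarni, A., Das, N., Barman, S., and Sinha, G. (2024). Generalized linear bandits with limited adaptivity. In *Advances in Neural Information Processing Systems*.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8(1).

# Supplementary material

## S.1 Auxiliary results

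**Lemma S.1** (a special case of Sion, 1958). *Let $\Pi$ be finite, and let $G(\pi,e)$ be a bounded real function on the product of $\Pi$ and an arbitrary nonempty set. Then*

$$\min_W\sup_e\mathbf E_{\pi\sim W}G(\pi,e)=\sup_P\min_\pi\mathbf E_{e\sim P}G(\pi,e),$$

*where $W$ ranges over distributions on $\Pi$ and $P$ ranges over finitely supported distributions.*

The next inequality underlies the analysis of linear bandits in Russo and Van Roy (2016).

**Lemma S.2.** *Let $U,W$ be bounded, possibly dependent, random vectors in $\mathbf R^d$. Let $U^\circ$ be a copy of $U$ independent of $W$. Then $\mathbf E\langle U,W\rangle\le\sqrt d\,\|\langle U^\circ,W\rangle\|_{L_2}$.*

*Proof.* Put $\Gamma=\mathbf EUU^\top$. Apply the Cauchy–Schwarz inequality to $\langle\Gamma^{-1/2}U,\Gamma^{1/2}W\rangle$, where the inverse is taken on the range of $\Gamma$. $\square$

## S.2 Proofs for the lower bound

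### S.2.1 Proof of Lemma 3.3

A sum of $k\le s$ tags lies in $[ksQ,(k+1)sQ)$, so it determines $k$.

Now draw the tags independently and uniformly from the $Q$ allowed values. The number of sets of at most $h_j$ tails is at most

$$(n_j+1)^{h_j}\le n_j^{2h_j}\le K^{4/(g-1)} .$$

There are thus fewer than $Q$ unordered pairs of such sets. Two distinct sets have equal totals with probability at most $1/Q$. By the union bound, some choice of tags separates all pairs. $\square$

### S.2.2 Proof of Lemma 3.4

Fix $y$ and write $\psi(a)=z(a,y)-z_{j^*(a,y)}(a,y)$. We show that, for all lists $a,a'$,

$$|\psi(a)-\psi(a')|\le\tfrac16\,|z(a,y)-z(a',y)|.\tag{S.1}$$

If all digits of $a$ and $a'$ agree, then the sizes $|S_j|$ agree by Lemma 3.3. The two lists therefore have the same $j^*$, and $\psi(a)=\psi(a')$.

Otherwise, let $j$ be the first level at which the digits differ. By (3.3),

$$|z(a,y)-z(a',y)|\ge\tfrac67b^{-j}.$$

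We claim that $j^*(a,y)\ge j$. Suppose instead that $k=j^*(a,y)<j$. Then $k<J$, so $|S_k(a,y)|\le h_k$. Also $D_k(a,y)=D_k(a',y)$. By Lemma 3.3, the two lists have the same set $S_k$ and the same level-$k$ tails on it. Their first $k$ letters on $S_k$ agree with $y$, so $a^i=a'^{\,i}$ for every $i\in S_k$. All later digits depend only on these words, which contradicts the choice of $j$.

The same argument applies to $a'$. By (3.3), both $\psi(a)$ and $\psi(a')$ lie in $[0,b^{-j}/7]$, and (S.1) follows.

Thus $\psi$ is a $\frac16$-Lipschitz function of $z$, with values in $[0,1/7]$. Extend it to $\mathbf R$ by linear interpolation, and by constants outside the range of $z$. Set

$$\mu_y(u)=\tfrac67\big(u-\epsilon\,\psi(u/\epsilon)\big).$$

This function has slopes in $[5/7,1]$, is bounded by one on $[-1,1]$, and takes the required values. $\square$

## S.3 Proofs for the upper bound

### S.3.1 Proof of Lemma 5.1

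Put $c=\mathbf EF$, so that $|c|\le\|X\|_{L_2}$. Part (i) follows from

$$\kappa\,\mathbf EX^2\le\mathbf E[FX]=\operatorname{Cov}(F,X)+c\bar x\le(\sigma+|\bar x|)\|X\|_{L_2}.$$

For part (ii), first suppose that $|c|\le2|\bar x|$. Then $\kappa|X|\le|F-c|+2|\bar x|$, which suffices.

Otherwise, $|c\bar x|\le c^2/2\le\mathbf EF^2/2\le\mathbf E[FX]/2$. Hence

$$\tfrac\kappa2\,\mathbf EX^2\le\operatorname{Cov}(F,X)\le\sigma\|X\|_{L_2},$$

and so $\|X\|_{L_2}\le2\sigma/\kappa$. $\square$

### S.3.2 Proof of Lemma 5.2

Let $\tau=\mathsf{Tr}\,\Sigma\le1$. The range of $\Phi$ follows from $|\mathcal N|\le(3T)^d$ and $\Sigma\preceq I$. Also $0\le\Psi\le2\tau+\tau\log(d/\tau)\le2+\log d$.

Write $\Delta=\bar\theta_Y-\bar\theta$, so that $\Sigma=\mathbf E\Sigma_Y+\mathbf E\Delta\Delta^\top$.

*The potential $\Phi$.* Put $S=\Sigma+\varepsilon^2I$ and $S_Y=\Sigma_Y+\varepsilon^2I$. Let $\lambda_i$ be the eigenvalues of $S^{-1/2}S_YS^{-1/2}$, and define

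$$\chi=\|\Delta\|_{S^{-1}}^2+\sum_i(\lambda_i-1-\log\lambda_i).$$

Every term is nonnegative. The covariance identity gives $\mathbf E\chi=\log\det S-\mathbf E\log\det S_Y$.

If $\chi\le\kappa^2/8$, then every $\lambda_i\ge1/2$, because $\log2-\frac12>\frac18$. In that case $\|\Delta\|^2_{S_Y^{-1}}\le2\chi\le\kappa^2/4$, so $\mathcal E$ holds. Markov's inequality gives $\mathbb P(\mathcal E^c)\le8\kappa^{-2}\mathbf E\chi$. Together with $I(\theta;Y)=H(\nu)-\mathbf EH(\nu_Y)$, this proves the first inequality.

*The potential $\Psi$.* We work on the range of $\Sigma$, which contains the range of each $\Sigma_Y$. For $x\ge0$ and $x'>0$,

$$(\sqrt x-\sqrt{x'})^2\le x\log(x/x')-x+x' .$$

Apply this to each pair of eigenvalues of $\Sigma_Y$ and $\Sigma$, weight by the squared inner product of the corresponding eigenvectors, and sum. This gives the following form of Klein's inequality:

$$\|\Sigma_Y^{1/2}-\Sigma^{1/2}\|_F^2\le\mathsf{Tr}\big(\Sigma_Y\log\Sigma_Y-\Sigma_Y\log\Sigma-\Sigma_Y+\Sigma\big).$$

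Since $-\log\Sigma\succeq0$ and $\mathbf E\Sigma_Y\preceq\Sigma$, we have $-\mathbf E\,\mathsf{Tr}(\Sigma_Y\log\Sigma)\le-\mathsf{Tr}(\Sigma\log\Sigma)$. Taking expectations and adding $\mathbf E\|\Delta\|^2=\mathsf{Tr}(\Sigma-\mathbf E\Sigma_Y)$ proves the second inequality. $\square$

### S.3.3 Proof of Lemma 5.3

Write

$$R_Y=\mathbf E[\langle A,\theta-\bar\theta_Y\rangle\mid Y],\qquad\bar f_Y(a)=\mathbf E[f(a)\mid Y],\qquad s_Y(a)^2=\operatorname{Var}(f(a)\mid Y).$$

By Pinsker's inequality and Lemma 5.2,

$$\mathbf E\big\|\mathbf E[A\mid Y]-\mathbf EA\big\|^2\le\min\{1,2I(\theta;Y)\}\le\eta .$$

Consequently,

$$R=\mathbf ER_Y+\mathbf E\big\langle\mathbf E[A\mid Y]-\mathbf EA,\;\bar\theta_Y-\bar\theta\big\rangle\le\mathbf ER_Y+\sqrt\eta\,v.\tag{S.2}$$

We bound $R_Y$ separately on $\mathcal E$ and $\mathcal E^c$. Let $\mathcal B$ be either of these events, and assume it has positive probability. Let $\mathbf E'$ denote expectation given $\mathcal B$, and let $p'$ be the law of $A$ given $\mathcal B$. Put

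$$\mathcal I'_y=\sum_ap'(a)s_y(a)^2,\qquad\mathcal I'=\mathbf E'\mathcal I'_Y .$$

Since $\mathcal B$ is determined by $Y$, conditioning on it does not change the law of $\theta$ given $Y$. Since $\mathbb P(\mathcal B)\,p'\le p$,

$$\mathbb P(\mathcal B)\sqrt{\mathcal I'}\le\sqrt{\mathcal I}.\tag{S.3}$$

**Step 1: reduction to cells.** Partition $\mathcal D$ into at most $n$ cells. Given $(\theta,Y)$, draw $\tilde A$ from $p'$ conditioned on the cell containing $A$. Under $\mathbf E'$, both $A$ and $\tilde A$ have law $p'$, and they are independent given their common cell. We claim that

$$\kappa\,\mathbf E'R_Y\le\mathbf E'\langle A-\tilde A,\;\theta-\kappa\bar\theta_Y\rangle+\sqrt{n\mathcal I'}.\tag{S.4}$$

For every $a$, optimality of $A$ gives $\kappa\langle A-a,\theta\rangle\le f(A)-f(a)$. Conditioning on $Y$,

$$\kappa\big(\mathbf E[\langle A,\theta\rangle\mid Y]-\langle a,\bar\theta_Y\rangle\big)\le\mathbf E[f(A)\mid Y]-\bar f_Y(a).$$

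This holds for all $a$ simultaneously, so we may substitute $a=\tilde A$ and apply $\mathbf E'$. We obtain

$$\kappa\,\mathbf E'R_Y+\kappa\,\mathbf E'\langle A-\tilde A,\bar\theta_Y\rangle\le\mathbf E'[f(A)-f(\tilde A)]+\mathbf E'[f(\tilde A)-\bar f_Y(\tilde A)].$$

The first term on the right is at most $\mathbf E'\langle A-\tilde A,\theta\rangle$. By two applications of the Cauchy–Schwarz inequality, the second is at most

$$\mathbf E'\Big[p'(\operatorname{cell}(A))^{-1/2}\Big(\sum_ap'(a)\big(f(a)-\bar f_Y(a)\big)^2\Big)^{1/2}\Big]\le\sqrt{n\mathcal I'} .$$

This proves (S.4).

In the next two steps we apply Lemma 5.1 conditionally on $Y=y$, to a fixed pair of actions $a,a'$. We take $X=\langle a-a',\theta\rangle$ and $F=f(a)-f(a')$. Then

$$\bar x=\langle a-a',\bar\theta_y\rangle,\qquad\sigma^2\le2s_y(a)^2+2s_y(a')^2.\tag{S.5}$$

**Step 2: the event $\mathcal B=\mathcal E$.** Here we form the cells from the outdated mean $\bar\theta$. Suppose that $|\langle a-a',\bar\theta\rangle|\le\gamma$. The definition of $\mathcal E$ and Lemma 5.1(i) give

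$$|\bar x|\le\gamma+\tfrac\kappa2\big(\|X\|_{L_2}+2\varepsilon\big)\le\gamma+\varepsilon+\tfrac12(\sigma+|\bar x|).$$

Thus $|\bar x|\le2(\gamma+\varepsilon)+\sigma$. By Lemma 5.1(ii),

$$|\langle a-a',\theta-\kappa\bar\theta_y\rangle|\le\Big(|X|-\frac{2|\bar x|}\kappa\Big)_++\frac{3|\bar x|}\kappa\le\frac{6(\gamma+\varepsilon)}\kappa+\omega,\tag{S.6}$$

where $\omega\ge0$ and $\mathbf E[\omega^2\mid Y=y]\le25\sigma^2/\kappa^2$.

Let $G(a)=\max_{a'\in\mathcal D}\langle a'-a,\bar\theta\rangle\in[0,2]$. Divide $\mathcal D$ into $\ell$ layers. Layer $0$ is $\{G\le\varepsilon\}$, and layer $j\ge1$ is $\{2^{j-1}\varepsilon<G\le2^j\varepsilon\}$. Divide each layer into $k=\lceil24\sqrt d/\kappa^2\rceil$ cells, on each of which $G$ varies by at most $\gamma_j=2^j\varepsilon/k$. On layer $j$ we have $\gamma_j\le(\varepsilon+2G)/k$.

Let $\mathbf 1_j$ indicate that $A$ is in layer $j$, and put $p_j=\mathbf E'\mathbf 1_j$. Let $\mathcal I'^{(j)}$ be the part of $\mathcal I'$ contributed by actions in that layer. Apply Lemma S.2 with $U=(A-\tilde A)\mathbf 1_j$ and $W=(\theta-\kappa\bar\theta_Y)\mathbf 1_j$. The product $\langle U^\circ,W\rangle$ vanishes outside an event of probability $p_j^2$. Hence (S.5), (S.6) and Minkowski's inequality give

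$$\mathbf E'\langle U,W\rangle\le\frac{\sqrt d}\kappa\Big(6p_j(\gamma_j+\varepsilon)+10\sqrt{\mathcal I'^{(j)}}\Big).$$

Sum over $j$ and use (S.4) with $n=k\ell$:

$$\kappa\,\mathbf E'R_Y\le\frac{12\sqrt d}\kappa\Big(\varepsilon+\frac{\mathbf E'G(A)}k\Big)+\frac{10}\kappa\sqrt{d\ell\,\mathcal I'}+\sqrt{k\ell\,\mathcal I'} .$$

We have $k\le25d/\kappa^2$. Also $\mathbb P(\mathcal E)\,\mathbf E'G(A)\le\mathbf EG(A)\le R$, because $\max_a\langle a,\bar\theta\rangle\le\mathbf E\langle A,\theta\rangle$. With (S.3), this yields

$$\mathbf E[R_Y\mathbf 1_{\mathcal E}]\le\frac R2+\frac{12\sqrt d\,\varepsilon}{\kappa^2}+\frac{15}{\kappa^2}\sqrt{d\ell\,\mathcal I}.\tag{S.7}$$

**Step 3: the event $\mathcal B=\mathcal E^c$.** Here we form the cells from one updated mean and transfer the bound to the others. Put $v'=(\mathbf E'v_Y^2)^{1/2}$, and fix a value $y$ of $Y$ in $\mathcal E^c$. Use $n=\lceil d/\kappa^2\rceil$ cells, on each of which $\langle a,\bar\theta_y\rangle$ varies by at most $2/n$.

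Let $U=A-\tilde A$. Then $\mathbf E'U=0$ and $\mathbf E'\|U\|^2\le2$. Write $\theta-\bar\theta_Y=\Sigma_Y^{1/2}\zeta$, where $\mathbf E[\zeta\zeta^\top\mid Y]\preceq I$. We decompose

$$\mathbf E'\langle U,\theta-\kappa\bar\theta_Y\rangle=\mathbf E'\langle U,\Sigma_y^{1/2}\zeta\rangle+\mathbf E'\langle U,(\Sigma_Y^{1/2}-\Sigma_y^{1/2})\zeta\rangle+(1-\kappa)\,\mathbf E'\langle U,\bar\theta_Y-\bar\theta\rangle .$$

By the Cauchy–Schwarz and triangle inequalities, the last two terms sum to at most $\sqrt2\,(2v'+v_y)$.

For $a,a'$ in a common cell, Lemma 5.1(i) gives $\|a-a'\|_{\Sigma_y}\le(\sigma+2/n)/\kappa$. By Lemma S.2 and (S.5), the first term is at most

$$\sqrt{d\,\mathbf E'[U^\top\Sigma_yU]}\le\frac{\sqrt d}\kappa\Big(2\sqrt{\mathcal I'_y}+\frac2n\Big).$$

Substitute these bounds into (S.4). Its left side does not depend on $y$, so we may average over the law of $y$ given $\mathcal E^c$. Since $d/\kappa^2\le n\le2d/\kappa^2$, we obtain

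$$\mathbf E'R_Y\le\frac4{\kappa^2}\sqrt{d\,\mathcal I'}+\frac2{\sqrt d}+\frac5\kappa v' .$$

By Lemma 5.2, $\mathbb P(\mathcal E^c)\le\eta$, and hence $\mathbb P(\mathcal E^c)\,v'\le\sqrt\eta\,v$. With (S.3), this gives

$$\mathbf E[R_Y\mathbf 1_{\mathcal E^c}]\le\frac4{\kappa^2}\sqrt{d\,\mathcal I}+\frac{2\eta}{\sqrt d}+\frac5\kappa\sqrt\eta\,v.\tag{S.8}$$

Insert (S.7) and (S.8) into (S.2), subtract $R/2$ from both sides, and multiply by two. This proves (5.1). $\square$
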